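# The Cost of Separating Nonnegative Sources Under Sufficient Boundary Sampling: A Random-Face Algorithm and a Matching Lower Bound for Determinant Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sufficient boundary sampling (SBS) condition of Yang, Xiang, Rong and Xie identifies $n$ nonnegative sources from $N$ noiseless samples through the $n$ most populated facets of a convex hull. This paper studies how far the cost of finding these facets can be reduced. Suppose that, for a known $\rho\in(0,1)$, each of them contains disjoint bases making up at least a fraction $\rho$ of the samples. First, a randomized algorithm is shown to separate the sources in time $\gamma(\rho)^n$ times a polynomial in the input length. Here $\gamma$ is explicit, $\gamma(1/2)=3\sqrt3/2$, and $\gamma(\rho)\sim\sqrt{2e/\rho}$ as $\rho\to0$. The analysis rests on a weighted upper bound theorem for polytopes. Then, for every fixed $\rho$, this base is proved optimal, unconditionally, among randomized algorithms that access the data through determinant signs and independence tests. For unrestricted algorithms, recovering even one source is NP-hard under randomized reductions, and any smaller base would solve Max-SAT, with $V$ variables and polynomially many clauses of arbitrary width, in randomized time $2^{(1-\varepsilon)V}$.**

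***Index Terms*—Blind source separation, convex hull, lower bounds, nonnegative sources, upper bound theorem.**

## I. INTRODUCTION

Blind source separation (BSS) is the task of reconstructing signals from mixtures with unknown coefficients. When the signals are nonnegative, geometry can take the place of statistical independence. Under pure source sampling, every source is the only active one at some instant, and linear programming separates the sources in polynomial time [2], [3]. With no assumption beyond nonnegativity, exact factorization is NP-hard [4].

Yang, Xiang, Rong and Xie [1] introduced the intermediate SBS condition: the zero-samples of the sources fill the $n$ most populated facets of the hull of the normalized observations. Their algorithm computes all facets and counts the samples on each. For fixed $n$, there can be on the order of $N^{\lfloor(n-1)/2\rfloor}$ facets [5]. Facet component analysis [6] also starts from the hull. Abdolali and Gillis [7] use a closely related condition, with either enumeration or mixed-integer programming. Ge and Zou [8] obtain polynomial time, but they need samples lying inside the hull of other samples of the same face, as well as general position.

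Random sampling is the usual way to avoid enumeration [9]. One draws samples until they span a hyperplane, and the success probability can be bounded as in random contraction and matroid sampling [10], [11]. This approach ignores nonnegativity. Computing the hull of a random sample [12] does use convexity. We know of no earlier analysis that identifies the best exponential rate for finding heavily populated facets.

On the negative side, detecting degeneracy of a polytope is NP-complete [13], and robust subspace recovery is hard under the small set expansion hypothesis [14]. The closest unconditional result is due to Erickson [15]: in fixed dimension $d$, deciding whether a hull is simplicial takes $\Omega(N^{\lceil d/2\rceil-1})$ sidedness queries. These results do not concern data promised to satisfy SBS, and they do not describe how the cost falls when zero-samples are plentiful.

In this paper, the supply of zero-samples is measured by a density $\rho$, defined in Section II through disjoint bases. For noiseless data, the cost is governed by

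$$\gamma(\rho)=\left(\frac{2-\rho}{\rho}\right)^{1/2}\left(\frac{2-\rho}{2-2\rho}\right)^{(1-\rho)/\rho}.\tag{1}$$

We prove that a hull has at most $\gamma(\rho)^{n-1}$ facets of density at least $\rho$, however large $N$ is. The proof yields a separation algorithm with the same exponential cost. We then show that about $\gamma(\rho)^n$ determinant tests are necessary, and that the same base is conditionally optimal for unrestricted algorithms.

The upper bound starts from the observation that a vertex of a simple polytope is the top or the bottom of a face of at least half the dimension [5], [16]. The new step is to extend this to highly degenerate vertices by the van den Berg–Kesten (BK) inequality [17]. The unconditional lower bound adapts Erickson's curve and perturbation argument to the SBS promise.

Section II fixes the model. Section III develops the algorithm, and Section IV gives the lower bounds. Examples and conclusions follow in Sections V and VI. Our notation is listed below.

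| Symbol | Meaning |
|---|---|
| $\mathbf x_t$ | Column $t$ of $\mathbf X$ |
| $d$ | $n-1$ |
| $\Omega$ | Hull of the columns of $\mathbf X$, each scaled to sum to one |
| $\Phi,\ \Psi$ | A facet of $\Omega$, and the index set of the columns on it |
| $L$ | Bit length of a rational input |
| $\mathbf 1$ | All-one vector |

## II. PROBLEM FORMULATION

We observe

$$\mathbf X=\mathbf A\mathbf S,\qquad \mathbf A\in\mathbb R^{n\times n},\quad \mathbf S\in\mathbb R^{n\times N},\quad n\ge2,\tag{2}$$

where $\mathbf X$ has no zero column. The rows of $\mathbf S$ are sought up to order and scale.

A *basis* of a facet $\Phi$ is a set of $d$ indices in $\Psi$ whose columns are linearly independent. If $h$ is the largest number of pairwise disjoint bases of $\Phi$, its *density* is $hd/N$. We make four assumptions.

A-1) $\mathbf S$ is nonnegative.

A-2) The SBS condition of [1] holds. That is, the columns at which any given source vanishes have rank $d$, and so define a *special* facet of $\Omega$. Moreover, every special facet has a larger index set than every non-special facet.

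A-3) $\mathbf A$ is nonnegative and invertible.

A-4) Every special facet has density at least $\rho$, where $\rho\in(0,1)$ is a known rational number.

The first three are the assumptions of [1]. They imply that $\mathbf X$ has rank $n$ and that A-4) holds with $\rho=d/N$. If any $d$ columns on a facet are independent, its density is the fraction of samples on it, up to an error below $d/N$.

Two measures of cost are used. The first is running time on rational data, with outputs of bit length polynomial in $L$. The second is the number of *determinant tests*. Such a test selects at most $n$ columns and reveals whether they are independent. If it selects exactly $n$, it also reveals the sign of their determinant. In this model the algorithm has no other access to $\mathbf X$, computes for free, and must name the index sets of the special facets. The facet search and point counting in [1] can be carried out with these tests.

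## III. THE RANDOM-FACE METHOD

### A. Facets and random faces

In this subsection and the next, $\mathbf X$ is any nonnegative matrix of rank $n$ without zero columns. For a vector $\mathbf g$ and an index set $R$, let

$$\mathcal W_R(\mathbf g)=\{\mathbf w:\ \mathbf w^T\mathbf X\ge\mathbf 0^T,\ \ \mathbf w^T\mathbf g=1,\ \ \mathbf w^T\mathbf x_t=0\ \ \forall t\in R\}.\tag{3}$$

The vertices of $\mathcal W_\emptyset(\mathbf g)$ are the inner facet normals of the cone generated by the columns that can be scaled to satisfy $\mathbf w^T\mathbf g=1$. For $\mathbf g=\mathbf X\mathbf 1$, the set is bounded and its vertices correspond to all facets of $\Omega$.

Fix $n$ independent columns, and order vectors $\mathbf w$ lexicographically by their inner products with these columns. The minimum and maximum of the face $\mathcal W_R(\mathbf g)$, when they exist, are vertices. Each is found by $n$ linear programs.

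Let $R$ contain each index independently with probability $\theta\in(0,1)$. Write $\pi_\Phi$ for the probability that $R$ contains a basis of $\Phi$. We use the BK inequality [17] in the following form: if two families $\mathcal E,\mathcal F$ are closed under supersets, then the probability that $R$ contains two disjoint sets, one from each family, is at most $\Pr(R\in\mathcal E)\Pr(R\in\mathcal F)$.

*Lemma 1:* Let $\mathbf w$ be the inner normal of $\Phi$, with $\mathbf w^T\mathbf g=1$. Let $p_{\min}$ and $p_{\max}$ be the probabilities that $\mathbf w$ is the minimum and the maximum of $\mathcal W_R(\mathbf g)$. Then

$$\sqrt{p_{\min}\,p_{\max}}\ \ge\ (1-\theta)^{N-|\Psi|}\sqrt{\pi_\Phi}.\tag{4}$$

*Proof:* Let $\mathcal E$ consist of the sets $U\subseteq\Psi$ for which $\mathbf w$ is the minimum of $\mathcal W_U(\mathbf g)$. Define $\mathcal F$ likewise for the maximum. Enlarging $U$ within $\Psi$ shrinks the face and keeps $\mathbf w$ in it, so both families are closed under supersets in $\Psi$. Since $\mathbf w\in\mathcal W_R(\mathbf g)$ exactly when $R\subseteq\Psi$,

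$$p_{\min}=(1-\theta)^{N-|\Psi|}\Pr(R\cap\Psi\in\mathcal E),$$

and similarly for $p_{\max}$.

Let $B$ be a basis of $\Phi$. Its columns and $\mathbf g$ form a basis of $\mathbb R^n$. Let $\mathbf r_t$, $t\in B$, be the vectors of the dual basis that correspond to those columns. Every $\mathbf w'\in\mathcal W_\emptyset(\mathbf g)$ satisfies

$$\mathbf w'-\mathbf w=\sum_{t\in B}(\mathbf w'^T\mathbf x_t)\,\mathbf r_t,$$

with nonnegative coefficients. Split $B$ into $B_+$ and $B_-$ according to the lexicographic sign of $\mathbf r_t$. On $\mathcal W_{B_-}(\mathbf g)$ only positive directions remain, so $B_-\in\mathcal E$. Likewise $B_+\in\mathcal F$.

Thus a set containing a basis contains disjoint members of $\mathcal E$ and $\mathcal F$. The BK inequality gives $\pi_\Phi\le\Pr(R\cap\Psi\in\mathcal E)\Pr(R\cap\Psi\in\mathcal F)$, which proves (4). ■

The next estimate is a standard matroid sampling argument; compare [11].

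*Lemma 2:* If $\Phi$ has $h$ disjoint bases, then $\pi_\Phi\ge(1-(1-\theta)^h)^d$.

*Proof:* Let the indices of $\Psi$ arrive at independent exponential times of rate one. Those present at time $-\ln(1-\theta)$ are distributed as $R\cap\Psi$.

When the arrived columns have rank $d-j$, each basis has at least $j$ columns outside their span. Conditionally on the past, the wait for the next increase in rank is therefore exponential with rate at least $jh$. The time to reach rank $d$ is stochastically dominated by a sum of independent exponentials of rates $dh,\dots,2h,h$. This sum has the law of the maximum of $d$ independent exponentials of rate $h$. Evaluating its distribution function at $-\ln(1-\theta)$ gives the claim. ■

### B. The number of dense facets

Given $\rho$, choose

$$h=\lceil\rho N/d\rceil,\qquad (1-\theta)^h=y:=\frac{2-2\rho}{2-\rho}.\tag{5}$$

A facet of density at least $\rho$ has $h$ disjoint bases. Since $N\le hd/\rho$, it satisfies $N-|\Psi|\le hd(1-\rho)/\rho$. Lemma 2 then gives

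$$(1-\theta)^{N-|\Psi|}\sqrt{\pi_\Phi}\ \ge\ \left[y^{(1-\rho)/\rho}(1-y)^{1/2}\right]^d=\gamma(\rho)^{-d}.\tag{6}$$

*Theorem 1:* For every $\theta\in(0,1)$,

$$\sum_\Phi(1-\theta)^{N-|\Psi|}\sqrt{\pi_\Phi}\le1,\tag{7}$$

where the sum is over all facets of $\Omega$. In particular, at most $\gamma(\rho)^d$ facets have density at least $\rho$.

*Proof:* Take $\mathbf g=\mathbf X\mathbf 1$. A face has at most one minimum and one maximum, so $\sum_\Phi(p_{\min}+p_{\max})\le2$. Lemma 1 and the arithmetic–geometric mean inequality give (7). The count follows from (6). ■

For even $d$, the cyclic $d$-polytope with $m$ vertices has at least $\binom{m-d/2}{d/2}$ facets [18], each of density $d/m$. For fixed $\rho$ and $m=d/\rho+O(1)$, Stirling's formula gives

$$\binom{m-d/2}{d/2}=\Theta\!\left(\gamma(\rho)^d/\sqrt d\right).\tag{8}$$

Hence the count in Theorem 1 is sharp within a factor $O(\sqrt d)$ for even $d$.

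### C. Algorithm and cost analysis

The random-face algorithm consists of the following steps.

- Step 1: Set $\mathbf g=\mathbf X\mathbf 1$ and choose $\theta$ by (5).
- Step 2: Draw $R$. If $\mathcal W_R(\mathbf g)$ is nonempty, compute its minimum and maximum.
- Step 3: Perform Step 2 independently $\lceil2\gamma(\rho)^d\ln(3n)\rceil$ times, keeping the $n$ distinct vertices with the largest index sets.
- Step 4: Output $\mathbf w^T\mathbf X$ for each vertex $\mathbf w$ that was kept.

*Theorem 2:* Assume A-1) to A-4).

(i) The algorithm recovers all sources exactly with probability at least $2/3$, in time $\gamma(\rho)^{n-1}L^{O(1)}$ and polynomial space.

(ii) A variant finds the special facets with the same probability, using $\gamma(\rho)^{n-1}N^{O(1)}$ determinant tests.

The exponents of $L$ and $N$ are absolute constants.

*Proof:* See Appendix A. ■

## IV. LOWER BOUNDS

### A. Determinant tests

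*Theorem 3:* Fix $\rho\in(0,1)$, and let $n$ be even and sufficiently large. Consider a randomized determinant-test algorithm that succeeds with probability at least $2/3$ on every instance satisfying A-1) to A-4). In the worst case it makes at least $\gamma(\rho)^n/n^4$ tests, already on instances with $N=O(n^2)$.

*Proof:* See Appendix B. ■

On these instances, Theorems 2 and 3 agree up to a polynomial factor.

### B. Unrestricted algorithms

An algorithm that reads the entries of $\mathbf X$ is not covered by Theorem 3. To treat it, we encode the solution of a Boolean problem in every source. The difficulty is A-3): nonnegative mixtures of the sources must be written down without knowing the solution. The following variant of the centerpoint argument makes this possible.

*Lemma 3:* Let $P$ be a simple $D$-polytope with $F$ vertices. There are at least $F/(D+1)^3$ pairwise vertex-disjoint $D$-simplices, spanned by vertices of $P$, whose interiors share a point.

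*Proof:* A vertex on a hyperplane has a neighbor off it, and each vertex has $D$ neighbors. Thus every hyperplane misses at least $F/(D+1)$ vertices.

Put $\ell=\lceil F/(D+1)^2\rceil$. For each set $U$ of fewer than $\ell$ vertices, let $O_U$ be the interior of the hull of the remaining vertices. The union of any $D+1$ such sets $U$ has fewer than $F/(D+1)$ elements. The vertices outside this union therefore have a full-dimensional hull, and the corresponding sets $O_U$ intersect. By Helly's theorem, all the $O_U$ share a nonempty open set.

Choose a point in this set that lies in no hull of $D$ or fewer vertices. While fewer than $\ell$ vertices have been used, Carathéodory's theorem supplies a simplex of unused vertices with this point in its interior. At least $\ell/(D+1)$ simplices are obtained. ■

*Proposition 1:* Fix $\rho\in(0,1)$ and $1<\alpha<\gamma(\rho)$. There are positive integers $D,b,K$, with $\alpha^D<2^b$, for which the following holds.

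Let $V=rb$ be sufficiently large and let $3\le k\le r$. Let $G$ be a multilinear integer polynomial of degree at most $k$ with a unique maximizer $z^*\in\{0,1\}^V$. Let $\Lambda$ be the sum of the absolute values of its coefficients. In time $(\Lambda V^k)^{O(1)}$, one can compute from $G$ an instance $\mathbf X$ of A-1) to A-4), with $n=rD+K+1$, such that:

1. the zero-samples of any one source reveal $z^*$;
2. no two columns of $\mathbf X$ are proportional;
3. $\mathbf A$ is positive and has condition number $n^{O(1)}$;
4. $\mathbf X$ is integral, and $N$ and all entries are at most $(\Lambda V^k)^{O(1)}$.

*Proof:* See Appendix C. ■

As in the error index of [1], the error of an estimate $\hat{\mathbf s}$ of a source $\mathbf s$ is $\big\|\hat{\mathbf s}/\|\hat{\mathbf s}\|-\mathbf s/\|\mathbf s\|\big\|^2$.

*Theorem 4:* Fix $\rho\in(0,1)$, and consider randomized algorithms that succeed with probability at least $2/3$ under A-1) to A-4).

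(i) If one source, of the algorithm's choice, can be recovered exactly in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

(ii) For every $1<\alpha<\gamma(\rho)$ there are $\eta,\varepsilon>0$ with the following property. If one source can be estimated with error at most $\eta$ in time $\alpha^nL^{O(1)}$, then Max-SAT, with $V$ variables and any polynomial number of clauses of arbitrary width, can be solved in randomized time $O(2^{(1-\varepsilon)V})$.

*Proof:* See Appendix D. ■

Part (ii) does not rely on the exponential time hypothesis, whose refutation was announced in 2026; see the account in [19]. That paper solves Max-$k$-SAT in time $2^{(1-\delta_k)V}$, up to polynomial factors, with a saving that depends on the width $k$. We know of no algorithm with a fixed saving for arbitrary width.

## V. EXAMPLES

*Example 1:* Plain sampling succeeds when $R\subseteq\Psi$ and $R$ contains a basis. Repeating (6) without the square root, and optimizing $y$, gives the base $\beta(\rho)=\rho^{-1}(1-\rho)^{-(1-\rho)/\rho}$.

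| $\rho$ | 0.9 | 0.5 | 0.1 | 0.01 | $\rho\to0$ |
|---|---|---|---|---|---|
| Plain sampling, $\beta$ | 1.435 | 4 | 25.81 | 270.5 | $e/\rho$ |
| Random faces, $\gamma$ | 1.336 | 2.598 | 7.091 | 23.23 | $\sqrt{2e/\rho}$ |

*Example 2:* The hull can be large even at high density. Let $n\ge5$ and $\mathbf A=\mathbf I$. Take $q>d$ copies of the midpoint of each edge of the standard simplex. By symmetry, all midpoints on a special facet belong to the same number of bases of midpoints. If $q$ is a multiple of this number, the columns on each special facet split into disjoint bases.

Now double the number of samples by adding the vertices of a cyclic polytope inside the simplex, flattened toward the hyperplane $s_1=3/4$. With a suitable orientation, at least half of its facets are facets of $\Omega$. A non-special facet contains fewer than $\binom{n-1}2$ distinct midpoints and at most $d$ new points. Hence SBS holds, with $\rho=1/2-1/n$. For fixed $n$, the method of [1] lists on the order of $N^{\lfloor d/2\rfloor}$ facets. The number of linear programs in the random-face method does not depend on $N$.

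*Example 3:* In Theorem 1, density cannot be replaced by the fraction of samples on a facet. Take a pyramid over an arbitrary polytope and repeat its apex many times. All facets but one then contain almost all samples.

## VI. CONCLUSION

Under SBS, noiseless separation does not require the whole convex hull. Its exponential cost can be reduced to $\gamma(\rho)^n$. This base cannot be lowered with determinant tests, and lowering it by any other means would give a fixed exponential saving for general Max-SAT. The lower bounds are worst-case statements. They do not address data whose special facets outnumber the others in samples by a constant factor.

## APPENDIX A: PROOF OF THEOREM 2

*Part (i).* By (4) and (6), one trial returns a given special facet with probability at least $\gamma(\rho)^{-d}$.

To use finitely many random bits, replace $\theta$ by a dyadic number in $[(1-1/n)\theta,\theta]$. The function $1-(1-\theta)^h$ is concave and vanishes at zero. The bound (6) therefore loses at most the factor $(1-1/n)^{d/2}>1/2$.

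Each special facet is thus missed by all trials with probability at most $1/(3n)$. If none is missed, A-2) ensures that exactly these facets are kept. The normal of the $i$th special facet is a positive multiple of row $i$ of $\mathbf A^{-1}$, so Step 4 returns the sources. Every trial takes polynomial time.

*Part (ii).* In each trial, try every column as $\mathbf g$. Some column lies off any given facet, so Lemma 1 applies as before. Independent columns defining the order are found greedily. It remains to solve, with $N^{O(1)}$ tests, a program

$$\text{minimize }\ \mathbf f^T\mathbf w\quad\text{subject to}\quad\mathbf g^T\mathbf w=1,\quad\mathbf y_j^T\mathbf w\ge0\ \ \forall j.$$

Here $\pm\mathbf f$ is a column, and the $\mathbf y_j$ are all the columns together with $-\mathbf x_t$ for $t\in R$.

Call a set $B$ of $d$ vectors $\mathbf y_j$ a *frame* if it forms a basis of $\mathbb R^n$ with $\mathbf g$. Its *tableau* records the signs of the coefficients of $\mathbf f$ and of all $\mathbf y_j$ in this basis. By Cramer's rule, it is determined by $O(nN)$ tests. The frame is *terminal* in each of three cases:

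- (a) all $\mathbf y_j$ have nonnegative $\mathbf g$-coefficients, and $\mathbf f$ has nonnegative $B$-coefficients;
- (b) some $\mathbf y_j$ has a negative $\mathbf g$-coefficient and nonpositive $B$-coefficients;
- (c) some member of $B$ has a negative coefficient in $\mathbf f$ and a nonnegative coefficient in every $\mathbf y_j$.

In cases (b) and (c) there is no optimum. In case (a), the tableau gives the index set of an optimal vertex. The optimal face is obtained by adding to $R$ the members of $B$ with positive coefficient in $\mathbf f$. Thus $n$ successive programs find a lexicographic extremum or show that there is none.

We use three known facts.

- A chirotope is a nonzero alternating sign function satisfying an exchange axiom, each instance of which involves at most $2n+2$ values. The determinant signs of a real matrix of rank $n$ form a chirotope [20].
- Every chirotope that has a frame has a terminal frame. This follows from the finiteness of the criss-cross method for oriented matroids [21].
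- The maximal minors of real $n\times N$ matrices have at most $N^{O(n^2N)}$ sign patterns [22].

First find one frame greedily. Then apply a halving strategy to the set $\mathcal H$ of real sign patterns consistent with the determinant signs learned so far. If some determinant has no sign shared by more than a fraction $1-1/(2n+2)$ of $\mathcal H$, test it.

Otherwise, a union bound shows that any $2n+2$ majority signs are attained together by a real matrix. The majority signs therefore define a chirotope on $\mathbf f$, $\mathbf g$ and the $\mathbf y_j$, in which the known frame is a frame. Choose a terminal frame of this chirotope and test its tableau. Either the frame is terminal for $\mathbf X$, or a minority sign is observed.

Every unfinished round multiplies $|\mathcal H|$ by at most $1-1/(2n+2)$. There are thus $O(n^3N\log N)$ rounds, each with $O(nN)$ tests. Since $n\le N$, the claim follows. ■

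## APPENDIX B: PROOF OF THEOREM 3

*A hidden facet.* Put $m=\lfloor d/\rho\rfloor-1$. There are $\binom{m-n/2}{n/2}$ subsets of $\{1,\dots,m\}$ that are unions of $n/2$ disjoint pairs $\{i,i+1\}$. At least a fraction $1/(nm)$ of them have a common sum $s$. Call this family $\mathcal Z$.

Following [15], use the curve

$$\mathbf c(u)=(1,u,\dots,u^{n-2},u^n-su^{n-1})^T.$$

Any $d$ distinct points on it are independent, and

$$\det[\mathbf c(u_1),\dots,\mathbf c(u_n)]=\Big(\sum_iu_i-s\Big)\prod_{i<j}(u_j-u_i).\tag{9}$$

The *reference configuration* has $u_i=i+1/(2n)$ for $1\le i\le m$. Configuration $Z\in\mathcal Z$ is the same, except that $u_i=i$ for $i\in Z$.

For an $n$-set $B$, the first factor of (9) in configuration $Z$ is

$$\sum_{i\in B}i-s+\frac{|B\setminus Z|}{2n}.$$

It vanishes for $B=Z$. For every other $B$, it has the same nonzero sign as in the reference configuration.

The polynomial $\prod_{i\in Z}(u-i)$ is a linear form in $\mathbf c(u)$. It is positive at $u_j$ for $j\notin Z$, because no such $u_j$ lies between the two roots of a pair. Thus $Z$ is a facet with $n$ points, and all other facets have $d$ points.

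*The other special facets.* Take a facet $F_0$ of the reference polytope, which is simplicial, and its neighbors $F_1,\dots,F_d$. Each $F_l$ is contained in at most one member of $\mathcal Z$, since the sum determines the missing index. Discard these members. The $F_l$ are facets in all remaining configurations.

Their $n$ normals are independent. Indeed, on the points of $F_0$, the normal of $F_0$ vanishes and the other normals give a nonsingular diagonal matrix. Hence the normal of $Z$ can replace one of them so as to give a basis. For at least a fraction $1/n$ of the remaining sets $Z$, the same normal can be replaced. Call this subfamily $\mathcal Z'$, and rename the retained facets $F_1,\dots,F_d$. By (8), there is $c>0$, depending only on $\rho$, such that

$$|\mathcal Z'|\ge c\,\gamma(\rho)^nn^{-7/2}.\tag{10}$$

In every configuration, including the reference, form a matrix $\mathbf Y$ from $n$ copies of each $\mathbf c(u_i)$ and the $d$ extra columns

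$$\sum_{i\in F_l}\xi^{\,i(m+1)^l}\,\mathbf c(u_i),\qquad l=1,\dots,d,\tag{11}$$

where $\xi>0$ is a sufficiently small rational number. The $l$th extra column lies on $F_l$ and on no other facet.

For $Z\in\mathcal Z'$, the facet $Z$ now has $n^2$ columns, each $F_l$ has $nd+1$, and all others have $nd$. Every facet has $n$ disjoint bases. Since $N=nm+d$, all densities are at least $d/(m+1)\ge\rho$.

Let the columns of $\mathbf W$ be the inner normals of $Z,F_1,\dots,F_d$, ordered so that $\det\mathbf W>0$. Then $\mathbf S=\mathbf W^T\mathbf Y$ and $\mathbf A=\mathbf I$ satisfy A-1) to A-4). All tests have the same answers on $\mathbf X$ as on $\mathbf Y$.

*Counting tests.* Expand the exterior product of the tested columns by (11). Different terms have different powers of $\xi$. If every term repeats a curve point, the columns are dependent in all configurations.

Otherwise, consider the lowest-order term with no repetition. For fewer than $n$ columns, it is nonzero in all configurations. For $n$ columns, it has its reference sign unless its index set is $Z$. There are finitely many tests and configurations, so one small $\xi$ makes this term decisive whenever it is nonzero. Each test therefore differs from its reference answer for at most one $Z$.

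Fix the random choices of an algorithm that makes at most $Q$ tests, and give it the reference answers. All but $Q$ members of $\mathcal Z'$ produce this same run. Its output is correct for at most one of them. The success probability on a uniform member of $\mathcal Z'$ is thus at most $(Q+1)/|\mathcal Z'|$, and (10) proves the theorem. ■

## APPENDIX C: PROOF OF PROPOSITION 1

*Constants.* By continuity, choose $\rho'\in(\rho,1)$ with $\gamma(\rho')>\alpha$. Choose $K\ge2$ with $K\rho'/(K+1)>\rho$.

For even $D$, let $P$ be the polar of a rational cyclic $D$-polytope with $m=\lfloor D/\rho'\rfloor$ vertices. It is simple and has $m$ facets. By (8) and Lemma 3, we can fix $D$ and $b$ so that $P$ has $2^b>\alpha^D$ vertex-disjoint simplices with a common interior point. Label these simplices, and their vertices, by the strings in $\{0,1\}^b$. Implied constants below depend only on these choices.

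Let $P_0$ be a rational $K$-simplex, regarded as one simplex with the empty label. Let $P_1,\dots,P_r$ be copies of $P$. The product

$$\Pi=P_0\times P_1\times\dots\times P_r$$

is simple and has dimension $d=K+rD$. We call its factors *blocks*. An assignment $z\in\{0,1\}^{rb}$ selects one labeled simplex in each block.

*Simplices with a known common interior.* We use the staircase triangulation of a product of simplices [23]. Order the vertices of each labeled simplex. The barycentric coordinates of an interior point divide $(0,1)$ into consecutive open intervals, one for each vertex. Call the division points *cuts*. Each cut is a nonconstant affine function of the point.

Choose $\mathbf o=(\mathbf o_0,\dots,\mathbf o_r)$, with $\mathbf o_j$ interior to all labeled simplices of block $j$, so that cuts from different blocks are distinct. To do so, take the centroid for $\mathbf o_0$. In $P$, fix a rational segment in the common interior along which no cut is constant. Choose the other $\mathbf o_j$ successively from one uniform grid of $O(r)$ points on this segment. Only $O(r)$ points are forbidden at each step, so a large enough grid suffices. All cuts then have a common denominator of size $O(r)$.

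For an assignment $z$, the $d$ cuts of the selected simplices divide $(0,1)$ into $n$ cells. The $l$th cell defines a vertex $\mathbf v^l(z)$ of $\Pi$: in each selected simplex, take the vertex whose interval contains the cell.

The differences $\mathbf v^{l+1}(z)-\mathbf v^l(z)$ run once through the differences of consecutive vertices in each selected simplex. They are linearly independent, so the $\mathbf v^l(z)$ span a $d$-simplex. Moreover, $\mathbf o$ is their convex combination, with the cell lengths as weights.

These lengths are at least a constant times $1/r$. Hence there is $\delta=1/(Cr)$, with $C$ a constant integer, such that moving $\mathbf o$ by $\delta$ along a coordinate axis preserves the strict order of $0$, these cuts and $1$. The points

$$\mathbf o^0=\mathbf o,\qquad\mathbf o^i=\mathbf o+\delta\mathbf e_i\quad(1\le i\le d)\tag{12}$$

therefore lie in the interior of this simplex *for every* $z$.

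*A score.* Call two vertices from different blocks *compatible* if both are labeled and their intervals meet. Pairwise intersecting open intervals share an open interval. Thus the vertices of $\Pi$ with all pairs of components compatible are exactly the $\mathbf v^l(z)$.

In $G$, replace each term $cM$, with $M$ a monomial and $c<0$, by $|c|(1-M)$. This adds a constant to $G$ and makes all terms nonnegative, with sum at most $\Lambda$. Evaluate a term at a vertex of $\Pi$ through the labels, giving it the value zero if a component it needs is unlabeled. Define

$$\sigma(\mathbf v)=(\Lambda+1)\cdot\#\{\text{compatible pairs in }\mathbf v\}+\text{sum of the terms at }\mathbf v.$$

The maximizers of $\sigma$ are exactly $\mathbf v^1(z^*),\dots,\mathbf v^n(z^*)$.

Each summand involves at most $k$ blocks. So $\sigma(\mathbf v)=\sum_{|J|=k}\sigma_J(\mathbf v_J)$, where $J$ ranges over sets of blocks and the $\sigma_J$ are tables of nonnegative integers. Let $T$ be the larger of $r$ and the sum of all table entries. Then $T\le\Lambda V^{O(k)}$.

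*The samples.* Each sample will be an affine function that is nonnegative on $\Pi$. Let $u_0,\dots,u_K$ be the barycentric coordinates on $P_0$. For $j\ge1$, let $\phi_{j,i}\ge0$, $1\le i\le m$, be the facet inequalities of $P_j$, scaled identically in all copies. For a vertex $p$ of any block $j$, let $\chi_{j,p}$ be the sum of the facet functions of that block that vanish at $p$. On $P_j$, it vanishes only at $p$.

The list $\ell_1,\dots,\ell_N$ has four types of members.

1. All $u_\kappa$ and all $\phi_{j,i}$.
2. The functions $\phi_{j,i}+(\tau/T)u_\kappa$, for all $j,i,\kappa$ and $1\le\tau\le T$.
3. The functions $\sum_{i=1}^K(\tau/(K^2T))^{i-1}u_{\kappa_i}$, for all $\kappa_1<\dots<\kappa_K$ and $1\le\tau\le K^2T$.
4. For each $J=\{j_1<\dots<j_k\}$ and each tuple $p$ of vertices of those blocks, the functions
$$\tfrac1k\big[(\tau/T)\chi_{j_1,p_1}+\chi_{j_2,p_2}+\dots+\chi_{j_k,p_k}\big],\qquad1\le\tau\le\sigma_J(p).$$

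Set

$$x_{it}=\ell_t(\mathbf o^i),\qquad s_{lt}=\ell_t(\mathbf v^l(z^*)).\tag{13}$$

The matrix $\mathbf X$ is computed without knowing $z^*$. Let row $i$ of $\mathbf A$ hold the barycentric coordinates of $\mathbf o^i$ with respect to the $\mathbf v^l(z^*)$. Then $\mathbf X=\mathbf A\mathbf S$, $\mathbf S$ is nonnegative, and $\mathbf A$ is positive and invertible.

*Verification.* Evaluation at the points (12) is a linear isomorphism from affine functions to $\mathbb R^n$. Type 1 generates the cone of all affine functions nonnegative on $\Pi$. The facets of $\Omega$ therefore correspond to the vertices $\mathbf v$ of $\Pi$, with index sets $\{t:\ell_t(\mathbf v)=0\}$. Counting by type, such a set has size

$$d+rDKT+K^2T+\sigma(\mathbf v).$$

This proves A-2).

Fix a vertex $\mathbf v$. There are $KT$ pairs $(\kappa,\tau)$ with $u_\kappa(\mathbf v)=0$ and $1\le\tau\le T$. For each pair, take its $rD$ samples of type 2 that vanish at $\mathbf v$, together with $K$ unused samples of type 3 that vanish at $\mathbf v$. By the Vandermonde determinant, the latter span all the $u_{\kappa'}$ that vanish at $\mathbf v$. The $d$ chosen samples thus span all $d$ facet functions vanishing at $\mathbf v$, and form a basis. The density is at least

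$$\frac{KTd}{N}\ge\frac{KD}{(K+1)m}-O(1/r)>\rho$$

for large $r$. This proves A-4).

It remains to check the four listed properties.

1. The zeros of type 1 identify a vertex, whose labels give $z^*$.
2. Proportional samples vanish on the same face of $\Pi$. Samples with the same zero face differ only in $\tau$, which changes one coefficient and leaves another fixed.
3. $\mathbf A$ is row-stochastic. By (12), the entries of $\mathbf A^{-1}$ are $O(r^2)$.
4. We have $N=O(rT)$. All samples are $O(1)$ on $\Pi$, and the entries of $\mathbf X$ have a common denominator $(rT)^{O(1)}$. Multiply $\mathbf X$ and $\mathbf S$ by it. ■

## APPENDIX D: PROOF OF THEOREM 4

Take the constants of Proposition 1, using any admissible $\alpha$ for part (i). Pad the given formula with unused variables so that $b$ divides $V$. Draw $\omega_1,\dots,\omega_V$ independently and uniformly from $\{1,\dots,10V\}$, and put

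$$G_0(z)=(10V^2+1)\cdot\#\{\text{clauses satisfied by }z\}-\sum_i\omega_iz_i.$$

By the isolation lemma [24], any fixed nonempty family of subsets of $\{1,\dots,V\}$ has a unique member of minimum $\omega$-weight with probability at least $9/10$. With that probability, $G_0$ has a unique maximizer $z^*$, which is an optimal assignment. In all cases, we stop the separation algorithm at its time bound.

*Part (i).* For Max-3-SAT, $G_0$ has degree at most three and polynomially bounded coefficients. Apply Proposition 1 with $k=3$. Any one source reveals $z^*$.

*Part (ii).* We lower the degree by the Chebyshev approximation used in [25]. Remove tautologies and repeated literals. Let $k=\lceil V^{2/3}\rceil$, and let $C_k$ be the Chebyshev polynomial of degree $k$. For a clause with $j$ true literals, replace the indicator of $j=0$ by

$$\frac{C_k(1+(1-j)/V)}{C_k(1+1/V)}.$$

This equals one at $j=0$. For $1\le j\le V$, its absolute value is at most $2(1+\sqrt{2/V})^{-k}$, which is superpolynomially small. For large $V$, the integer-valued function $G_0$ changes by less than $1/2$ everywhere, so its unique maximizer is preserved.

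Multiplying by $V^kC_k(1+1/V)$ gives an integer polynomial $G$ of degree at most $k$, with $\Lambda=V^{O(k)}$. Proposition 1 produces an instance of length $2^{o(V)}$. The assumed algorithm runs on it in time $\alpha^{DV/b}2^{o(V)}$.

We decode its estimate using the scaling (13). The source $\mathbf s$ at a vertex $\mathbf v$ satisfies $\|\mathbf s\|^2\le c_1rT$ for a constant $c_1$. Try $2^{o(V)}$ positive rescalings of the estimate, so that one of them, $\mathbf y$, has norm within one of $\|\mathbf s\|$. Then

$$\|\mathbf y-\mathbf s\|^2\le2\eta c_1rT+2.$$

Also try every $\kappa$, so that one choice has $u_\kappa(\mathbf v)=0$. For that choice, the type 2 entries of $\mathbf s$ in block $j$ are $T$ copies of the vector $(\phi_{j,i}(\mathbf v_j))_i$. Let $\mu>0$ be the least distance between these vectors for distinct vertices of $P$.

In each block, choose the vertex that best fits the corresponding entries of $\mathbf y$. A wrong choice requires squared error at least $\mu^2T/4$ on those entries. With $\eta=\mu^2/(100c_1)$, at most $r/10$ blocks are wrong when $r$ is large.

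Read off the labels, using any label for an unlabeled vertex. The resulting assignment is within Hamming distance $V/10$ of $z^*$. Searching this ball examines at most $2^{0.47V}$ assignments. The total time is

$$\big(\alpha^{DV/b}+2^{0.47V}\big)\,2^{o(V)}=O(2^{(1-\varepsilon)V}),$$

where $\varepsilon>0$ depends only on $\rho$ and $\alpha$, because $\alpha^D<2^b$. In both parts, a run succeeds with probability at least $3/5$. Repeating it and keeping the best assignment amplifies this probability. ■
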